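# Strict Optimality of Kullback–Leibler Censoring in Minimax Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memoryless sensor may transmit with probability at most $\epsilon$ before a change, and a center must detect the change under Lorden's criterion. Ren, Chen, Johansson and Shi showed that the censoring rule of largest Kullback–Leibler (K-L) divergence, followed by CuSum, is asymptotically optimal as the average run length (ARL) $\gamma$ grows. They asked whether it is strictly optimal. We show that the answer depends on the budget. For an atomless likelihood ratio $L$, the pair is strictly optimal for all large $\gamma$ whenever $\epsilon\le\mathbb P_\infty(L\ge e)$. Under an explicit condition it is strictly optimal for every $\gamma\ge1/\epsilon$, even against feedback strategies with the same budget in each slot. At a nondegenerate interior maximum of the divergence, its excess delay is $(c+o(1))/\ln\gamma$ with an explicit $c$. In the Gaussian example of Ren et al., strict optimality holds at large $\gamma$ for all $\epsilon\le0.1$ and fails for $\epsilon$ near $1$.

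*Keywords:* censoring, quickest change detection, minimax, CuSum, strict optimality.

## I. Introduction

When every observation is available, Page's CuSum procedure [2] solves the minimax change detection problem. Lorden [3] proved this asymptotically, and Moustakides [4] proved it at every ARL. A battery-powered sensor can transmit only some of its observations, so a censoring rule has to be designed together with the stopping time.

Ren et al. [1] proposed the rule that maximizes the post-censoring K-L divergence. Their main result for Lorden's criterion, Theorem III.1 of [1], states that this rule with CuSum comes within $o(1)$ of the best stationary design. The proof there compares two fixed rules through Lorden's first-order formula, which controls the ratio of the delays but not their difference. Strict optimality is left as an open problem.

This paper makes three contributions.

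1. The excess delay of the K-L rule is *exactly zero* at large ARL when the divergence falls off linearly from its maximum. This covers every $\epsilon\le\mathbb P_\infty(L\ge e)$ and, apart from one tie case, all small budgets in every atomless model. (Theorem III.1 and Corollary 1)
2. Under a condition that can be checked by hand, the K-L rule is strictly optimal for *every* $\gamma\ge1/\epsilon$, among all time-varying and feedback strategies that respect the budget in each slot. (Theorem III.2 and Corollary 2)
3. At a nondegenerate interior maximum, we compute the limit of $\ln\gamma$ times the excess delay. It can be positive, so some restriction on the budget is necessary. (Theorem III.3 and Example 3)

Interval-shaped no-send regions, and one-sided regions at low rates, come from fixed-sample detection [5], [6]. Maximizing the divergence of a quantizer is first-order optimal in change detection; see Mei [7] and, for unknown parameters, Xie and Cardone [8]. Nguyen et al. [9] showed that stationary quantizers can be suboptimal in sequential testing. DE-CuSum [10] and the adaptive censoring scheme of [11] attain the uncensored delay to first order. They constrain only the long-run rate and transmit with probability one in some slots, so they lie outside the classes considered here. The same is true of the second-order scheme of [12], which needs sensor memory. None of these works decides whether the K-L rule is strictly optimal.

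Section II states the problems. Section III contains the results and proofs, Section IV applies them to a Gaussian mean shift, and Section V concludes.

*Notations:* $x^+=\max(x,0)$ and $x^-=(-x)^+$. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on the threshold, the ARL or the competing strategy.

## II. Problem Setup

### A. Minimax Detection with a Censoring Sensor

The observations $X_1,X_2,\dots$ are independent random vectors. They follow one law before time $\nu$ and an equivalent law from $\nu$ on. Write $\mathbb P_\nu,\mathbb E_\nu$ for the corresponding probability and expectation, and $L$ for the likelihood ratio of one observation. Throughout, $0<\epsilon<1$ and the following holds.

**Assumption 1.** The law of $L$ has no atoms, and $\mathbb E_1\ln L<\infty$.

A *rule* $\mu$ sends the observation $x$ with probability $\mu(x)$. It belongs to $\mathcal U_\epsilon$ if $\mathbb E_\infty\mu(X_1)\le\epsilon$. The likelihood ratio $Y^\mu$ at the center equals $L$ after a transmission and $\mathbb E_\infty[L\mid\text{not sent}]$ otherwise.

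Let $\mathcal F_k$ be generated by what the center has received up to time $k$ and by its independent randomization. A *stationary* strategy uses one rule of $\mathcal U_\epsilon$ at all times. An *adaptive* strategy chooses $\mu_k\in\mathcal U_\epsilon$ measurably from $\mathcal F_{k-1}$. The delay of a stopping time $T\ge1$ is
$$\mathcal D_L(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}].$$

**Problem 1** (as in [1]). Minimize $\mathcal D_L(T)$ over stationary strategies and stopping times with $\mathbb E_\infty T\ge\gamma$.

**Problem 2.** Do the same over adaptive strategies.

Let $Y_k$ be the likelihood ratio at the center in slot $k$. The CuSum procedure with threshold $A>1$ is
$$S_0=0,\quad Z_k=\max(S_k,1),\quad S_k=Z_{k-1}Y_k,\quad T_A=\inf\{k:S_k\ge A\}.$$
As in [1], optimality of $T_A$ always refers to the constraint $\gamma=\mathbb E_\infty T_A$. For a stationary rule, Lorden [3] proved
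$$\gamma\ge A,\qquad \mathcal D_L(T_A)\sim\frac{\ln A}{\mathbb E_1\ln Y^\mu}\sim\frac{\ln\gamma}{\mathbb E_1\ln Y^\mu}\quad(A\to\infty).\tag{1}$$

### B. Interval Rules

Let $q$ be the right-continuous quantile function of $L$ under $\mathbb P_\infty$, with $q(1)=\operatorname{ess\,sup}L$. For $0\le s\le\epsilon$ put
$$a_s=q(s),\qquad b_s=q(s+1-\epsilon),\qquad m_s=\frac1{1-\epsilon}\int_s^{s+1-\epsilon}q(u)\,du.$$
The rule $\mu_s$ is silent exactly when $a_s<L\le b_s$. Write $Y^s=Y^{\mu_s}$ and $I(s)=\mathbb E_1\ln Y^s$.

Let $f$ be locally Lipschitz on $(0,\infty)$ with $\mathbb E_\infty|f(L)|<\infty$. Then $\mathbb E_\infty f(Y^s)$ is absolutely continuous in $s$. Since $(1-\epsilon)m_s'=b_s-a_s$,
$$\frac d{ds}\mathbb E_\infty f(Y^s)=\int_{a_s}^{b_s}[f'(m_s)-f'(x)]\,dx,\qquad I'(s)=\int_{a_s}^{b_s}\ln\frac{m_s}x\,dx\quad\text{a.e.}\tag{2}$$

No $Y^s$ is constant. By continuity, $\min_sI(s)>0$ and
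$$\beta:=\max_s\mathbb E_1(Y^s)^{-1/2}=\max_s\mathbb E_\infty (Y^s)^{1/2}<1.$$
Under $\mu_s$ we have $\mathbb P_1(Y_1\cdots Y_n\le e)\le\sqrt e\,\beta^n$, and always $Z_{j+n}\ge Z_jY_{j+1}\cdots Y_{j+n}$. Restarting at the first visit to $[x,ex]$ gives, from any initial state,
$$\mathbb E_1\#\{k:Z_k\in[x,ex]\}\le K_0:=\sqrt e/(1-\beta).\tag{3}$$

For the *one-sided* rule $\mu_0$ write
$$b=b_0,\qquad p=\mathbb P_1(L>b)\ge\epsilon b,\qquad m=m_0=\frac{1-p}{1-\epsilon}<1.$$
Under $\mu_0$, $S_k$ has no atom above $1$, so the ARL is continuous in $A$. If $b>1$, it equals $1/\epsilon$ for $1<A\le b$ and therefore takes every value in $[1/\epsilon,\infty)$.

## III. Main Results

We first derive a lower bound on the delay of any competitor of a given CuSum procedure. We then apply it at large ARL, at every ARL, and near an interior maximum of $I$.

### A. Comparison of Censoring Strategies

Part (a) of the first lemma is a convex-order form of the interval property of [5].

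**Lemma 1.** (a) For each $\mu\in\mathcal U_\epsilon$ there is an $s$ such that $\mathbb E_\infty f(Y^\mu)\le\mathbb E_\infty f(Y^s)$ for all convex $f$ with $\mathbb E_\infty|f(L)|<\infty$.

(b) The function $k_s(x)=\mathbb E_\infty(x-Y^s)^+-\mathbb E_\infty(x-Y^0)^+$ satisfies
$$k_s(x)\le\max\{sx-(1-\epsilon)(x-m)^+,\ -s(b-x)^+\}.\tag{4}$$

*Proof.* (a) Transmit an independently chosen fraction of the censored observations, so that the probability of silence becomes $1-\epsilon$. The silent mean is unchanged, and by Jensen's inequality $\mathbb E_\infty f(Y^\mu)$ does not decrease. The silent mean now lies in $[m_0,m_\epsilon]$, so it equals some $m_s$. If $s\in\{0,\epsilon\}$, extremality forces the rule to be $\mu_s$.

Otherwise let $v(L)$ be the probability of silence given $L$, and let $\bar f$ be the affine function agreeing with $f$ at $a_s$ and $b_s$. The two silent regions have the same mass and mean. Hence
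$$\mathbb E_\infty f(Y^s)-\mathbb E_\infty f(Y^\mu)=\mathbb E_\infty\big[(v-\mathbf 1_{(a_s,b_s]})(L)\,(f-\bar f)(L)\big]\ge0,$$
because the two factors have the same sign.

(b) For $x\le m_s$, only the lower transmitted tail contributes to $\mathbb E_\infty(x-Y^s)^+$, and its mass is $s$. This gives the first entry of (4). For $x>m_s$, equality of the means gives
$$k_s(x)=\mathbb E_\infty(Y^s-x)^+-\mathbb E_\infty(Y^0-x)^+=-\int_{1-\epsilon}^{1-\epsilon+s}(q(u)-x)^+du\le-s(b-x)^+.\qquad\blacksquare$$

By (a), the largest divergence over $\mathcal U_\epsilon$ is $\max_sI(s)$. By Blackwell's theorem [13], the order in (a) means that one Markov kernel turns the output of $\mu_s$ into that of $\mu$ under both laws. The center can perform this simulation, so only the rules $\mu_s$ need be considered in Problem 1.

Fix a reference interval rule with likelihood ratio $Y$, and a threshold $A$. Define
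$$d(x)=\mathbb E_1[T_A\mid S_0=x],\qquad D=d(0),\qquad V(x)=\int_x^\infty d(y)\,dy.$$
Each $S_k$ is continuous and nondecreasing in $S_0$. Thus $d$ is right-continuous and nonincreasing, equals $D$ on $[0,1]$, and vanishes on $[A,\infty)$. In particular, $V$ is convex and $D=\mathcal D_L(T_A)$. Conditioning on the first step gives
$$d(z)=1+\mathbb E_1d(zY)=1+\mathbb E_\infty[Yd(zY)],\qquad1\le z<A.\tag{5}$$
Therefore $V(z)+z-\mathbb E_\infty V(zY)$ has derivative zero on $[1,A]$. Call its value $\lambda$, and for any rule $\mu$ put
$$G^\mu(z)=\lambda-z+\mathbb E_\infty V(zY^\mu)-V(z),\qquad z\ge1.$$
Then
$$\begin{aligned}G^\mu(z)&=\mathbb E_\infty V(zY^\mu)-\mathbb E_\infty V(zY),&&1\le z\le A,\\ G^\mu(z)&\le G^\mu(A)+A-z,&&z\ge A.\end{aligned}\tag{6}$$

The weighting of change times in the next proof is due to Moustakides [4].

**Lemma 2.** Let $\alpha$ be bounded and measurable. Consider an adaptive strategy whose rules all satisfy $G^\mu(z)\le z\alpha(z)$ for $z\ge1$, and a stopping time with $\mathbb E_\infty T\ge\gamma$. There are measures $\pi_n$ on $[1,\infty)$, of mass at most $\mathcal D_L(T)$, such that
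$$D\le\liminf_n\int(1+\alpha)\,d\pi_n.$$
If the strategy is a stationary $\mu_s$, then also $\pi_n[x,ex]\le K_0$ for all $x$.

*Proof.* By (5), $F(x)=V(x)+xd(x)$ satisfies $F(x)=\lambda+\mathbb E_\infty F(\max(x,1)Y)$ for $x<A$. It is bounded and vanishes for $x\ge A$. Stopping the reference process at $T_A$ gives $V(0)=\lambda\gamma$, so $\lambda>0$.

Now let $S_k,Z_k$ be the CuSum statistics of the competing strategy. Put $T_n=\min(T,n)$ and $M_n=\mathbb E_\infty\sum_{0\le k<T_n}(1-S_k)^+\ge1$. Define $\pi_n$ by
$$\int f\,d\pi_n=\frac1{M_n}\mathbb E_\infty\sum_{0\le k<T_n}Z_kf(Z_k).$$
Since $V(Z_k)=V(S_k)-D(1-S_k)^+$, the hypothesis gives
$$\mathbb E_\infty[V(S_{k+1})\mid\mathcal F_k]\le V(S_k)-D(1-S_k)^+-\lambda+Z_k(1+\alpha(Z_k)).$$
Summing over $k<T_n$ and using $V\ge0$, we get
$$D\le\int(1+\alpha)\,d\pi_n+\lambda(\gamma-\mathbb E_\infty T_n)^+.$$
The last term tends to zero.

Iterating $Z_k=Z_{k-1}Y_k+(1-S_k)^+$ gives $Z_k=\sum_{j\le k}(1-S_j)^+Y_{j+1}\cdots Y_k$. The product is the density of $\mathbb P_{j+1}$ with respect to $\mathbb P_\infty$ on $\mathcal F_k$. Hence
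$$M_n\int f\,d\pi_n=\mathbb E_\infty\sum_{j<T_n}(1-S_j)^+\,\mathbb E_{j+1}\Big[\sum_{j\le k<T_n}f(Z_k)\,\Big|\,\mathcal F_j\Big].$$
For $f=1$ the inner expectation is at most $\mathcal D_L(T)$. For $f=\mathbf 1_{[x,ex]}$ and the strategy $\mu_s$, it is at most $K_0$ by (3). ∎

Taking $\alpha=0$ recovers the optimality of $T_A$ for its own rule.

### B. Strictly Optimal Censoring Strategy for Large ARL

We use three results on a renewal process with increment $H>0$ of finite mean and renewal measure $U$.

- **(R1)** If $H$ is non-arithmetic, then $U[0,u+v)-U[0,u)\to v/\mathbb EH$ as $u\to\infty$, uniformly for bounded $v$. This is Blackwell's renewal theorem; see [14, Ch. VIII].
- **(R2)** If $H$ has an absolutely continuous component and $\mathbb EH^2<\infty$, then $U(du)-du/\mathbb EH$ has finite total variation on $[0,\infty)$ [15], [16].
- **(R3)** Consider increment laws that share a uniform component and a bound on some exponential moment. The overshoot over level $u$ is within $Ke^{-cu}$ of its limit law in total variation, with $K,c$ common to all these laws [17, Theorem 1 and Corollary 1].

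We apply them to the strict ascending ladder height $H$ of $W_n=\sum_{k\le n}\ln Y_k$ under $\mathbb P_1$ and $\mu_s$. Since $\mathbb P_1(W_n\le0)\le\beta^n$,
$$\mathbb P_1(H>v)\le\mathbb P_1(W_1>v)/(1-\beta),\qquad v>0.\tag{7}$$
On the event that $X_1$ is sent, $H$ has no atoms, and it is absolutely continuous if $L$ is.

**Assumption 2** (used only where stated). $L$ has a density and $\mathbb E_1(\ln L)^2<\infty$.

Let $s^*$ maximize $I$, and take $\mu_{s^*}$ as the reference rule. Put $I^*=I(s^*)$, $h=\ln A$, $E_j=[e^j,e^{j+1}]\cap[1,A]$, and
$$g(y)=d(y)+\frac{\ln y}{I^*},\qquad\omega_A(x)=\sum_{0\le j\le h}\ \sup_{z\in E_j}|g(zx)-g(z)|.$$

**Lemma 3.** We have $\omega_A(x)\le K(1+h)(1+|\ln x|)$. As $A\to\infty$, $\omega_A(x)/h\to0$ uniformly on compact subsets of $(0,\infty)$. Under Assumption 2, $\omega_A(x)\le K(1+|\ln x|)^2$.

*Proof.* Let $N(u)=\mathbb E_1\inf\{n\ge0:W_n\ge u\}$. It is nondecreasing and subadditive on $[0,\infty)$, so $N(u+v)-N(u)\le K(1+v)$ for $u,v\ge0$. Wald's identity gives $N(u)=U[0,u)\,\mathbb E_1H/I^*$.

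The function $f(x)=N(h-\ln x)$ also satisfies (5) and vanishes for $x\ge A$. Telescoping $f(Z_k)$ gives, for $1\le x\le A$,
$$f(x)-d(x)=R(x):=\mathbb E_1\Big[\sum_{k=1}^{T_A}(f(S_k)-f(1))^+\,\Big|\,S_0=x\Big].$$
Raising $x$ raises every $S_k$ and shortens $T_A$, so $R$ is nonincreasing. Also $(f(S_k)-f(1))^+\le KS_k^{-1/2}\le Ke^{-W_k/2}$. Hence $0\le R\le K\sum_k\beta^k$.

Let $\hat y$ be the point of $[1,A]$ nearest to $y$, and let $\tilde N(u)=N(u)-u/I^*$. Then
$$g(y)=\frac h{I^*}+\tilde N(h-\ln\hat y)-R(\hat y)+\frac{\ln(y/\hat y)}{I^*}.$$
Each term changes by at most $K(1+|\ln x|)$ between $z$ and $zx$. This proves the first bound.

A term of total variation $v$ contributes at most $(2+|\ln x|)v$ to $\omega_A(x)$. This applies to $R$. The last term contributes at most $K(1+|\ln x|)^2$, because $zx$ can leave $[1,A]$ for at most $2(2+|\ln x|)$ indices $j$. By (R1), the contribution of $\tilde N$ to the $j$th summand tends to zero as $h-j\to\infty$, locally uniformly in $x$. This proves the second claim.

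Under Assumption 2, $\tilde N$ has finite total variation by (7) and (R2), which proves the third. ∎

Let $\Delta(\gamma)\ge0$ be the delay $D$ of $(\mu_{s^*},T_A)$ minus the infimum in Problem 1.

**Theorem III.1.** (a) If $I(s)\le I^*-c|s-s^*|$ for some $c>0$ and all $s$, then $\Delta(\gamma)=0$ for all sufficiently large $\gamma$. That is, $(\mu_{s^*},T_A)$ solves Problem 1 exactly.

(b) Let Assumption 2 hold. If $s^*$ is the only maximizer, then $\Delta(\gamma)\to0$. If $I(s)\le I^*-c(s-s^*)^2$ for all $s$, then $\Delta(\gamma)=O(1/\ln\gamma)$.

*Proof.* Take a competitor $(\mu_s,T)$ with $\mathbb E_\infty T\ge\gamma$. Apply (2) to $f(x)=V(zx)/z$. For $1\le z\le A$ this gives
$$\frac{G^{\mu_s}(z)}z=\frac{I(s)}{I^*}-1+\Xi(z),\qquad\Xi(z)=\int_{s^*}^s\!\int_{a_u}^{b_u}[g(zx)-g(zm_u)]\,dx\,du.$$
Extend $\Xi$ to $z>A$ by $\Xi(z)=\Xi(A)A/z$. By (6), Lemma 2 applies with $\alpha=I(s)/I^*-1+|\Xi|$. It yields
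$$D\le\frac{I(s)}{I^*}\mathcal D_L(T)+3K_0\sum_j\sup_{E_j}|\Xi|\le\frac{I(s)}{I^*}\mathcal D_L(T)+3K_0\Big|\int_{s^*}^s\Omega_A(u)\,du\Big|,$$
where $\Omega_A(u)=\int_0^{b_u}[\omega_A(x)+\omega_A(m_u)]\,dx$.

The endpoint $b_u$ is bounded for $u$ near $s^*$. Otherwise $s^*=\epsilon$ and $b_u\to\infty$, so (2) gives $I'(u)\to-\infty$ as $u\uparrow\epsilon$, which contradicts maximality. By Lemma 3, $\Omega_A=o(h)$ uniformly near $s^*$.

On all of $[0,\epsilon)$, $\Omega_A(u)/(1+h)$ is bounded by $K(1+b_u)\ln(e+b_u)$. This is integrable by Assumption 1, so $\int_0^\epsilon\Omega_A=o(h)$ by dominated convergence. Under Assumption 2, the last bound of Lemma 3 improves both estimates to $O(1)$.

Use the local estimate for $s$ near $s^*$ and the integral estimate elsewhere. After rearranging,
$$I(s)\,[D-\mathcal D_L(T)]\le\eta_A|s-s^*|-(I^*-I(s))\,D.\tag{8}$$
Here $\eta_A=o(h)$ does not depend on $(s,T)$, and $\eta_A=O(1)$ under Assumption 2.

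By (1), $D\sim h/I^*\sim\ln\gamma/I^*$. In case (a), the right side of (8) is nonpositive for all $s$ once $\eta_A\le cD$. In case (b), it is positive only if $I^*-I(s)\le K/D$. Uniqueness then forces $s\to s^*$, so $\Delta\to0$. Under the quadratic bound, the right side is at most $\eta_A^2/(4cD)$. ∎

**Corollary 1.** The hypothesis of Theorem III.1(a) holds with $s^*=0$ if
$$(1-\epsilon)b>e\,(1-p+\epsilon b/2),\tag{9}$$
and in particular if $\epsilon\le\mathbb P_\infty(L\ge e)$. It holds with $s^*\in\{0,\epsilon\}$ for all small $\epsilon$, except possibly when $L$ is bounded and $\int_{q(0)}^{q(1)}\ln x\,dx=0$.

*Proof.* Put $x_s=m+sb/(1-\epsilon)$. Condition (9) implies $x_s<b$ and $\epsilon<1/2$. So the maximum in (4) is its first entry for $x\le x_s$ and its second for $x\ge x_s$. Since $(x\ln x)''=1/x$, integration and then Jensen's inequality give
$$I(s)-I(0)=\int_0^\infty k_s(x)\frac{dx}x\le(1-\epsilon)\int_m^{x_s}\ln\frac{ex}b\,dx\le sb\ln\frac{e(1-p+\epsilon b/2)}{(1-\epsilon)b}.$$
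The last logarithm is negative by (9).

If $\epsilon\le\mathbb P_\infty(L\ge e)$, then $b\ge e$ and $1-p+\epsilon b/2\le1-\epsilon b/2<1-\epsilon$. Thus (9) holds. This covers small $\epsilon$ when $L$ is unbounded. When $L$ is bounded, (2) shows that $I'(s)\to-\int_{q(0)}^{q(1)}\ln x\,dx$ uniformly in $s$ as $\epsilon\to0$. ∎

### C. Strictly Optimal Censoring Strategy for Every ARL, with Feedback

Take $\mu_0$ as the reference rule, so that $Y=Y^0$. Define
$$r=\min\Big(b,\frac p\epsilon-1\Big),\qquad\delta=-\ln m,\qquad\sigma=\sum_{k\ge1}(1-p)^k(r-m^{-k})^+,$$
$$\kappa=\sup\{\mathbb E_\infty[\ln(Y/x)\mid Y\ge x]:x\ge r,\ \mathbb P_\infty(Y\ge x)>0\}.$$
The sum has finitely many nonzero terms, and it is positive when $rm>1$.

**Theorem III.2.** Suppose that $rm>1$ and
$$\epsilon(1+\ln r+\kappa)+\frac{(1-\epsilon)(\kappa+\delta)}\sigma\le(1-\epsilon)\delta.\tag{10}$$
Then, for every $\gamma\ge1/\epsilon$, the pair $(\mu_0,T_A)$ with $\mathbb E_\infty T_A=\gamma$ solves Problems 1 and 2 exactly. Moreover, $\mu_0$ maximizes the K-L divergence over $\mathcal U_\epsilon$.

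*Proof.* The last claim follows from the first and (1). By Lemma 1(a), (6) and Lemma 2 with $\alpha=0$, it is enough to prove $G^{\mu_s}(z)\le0$ for all $s$ and $1\le z<A$. The value $z=A$ follows by continuity.

Let $\rho$ be the measure on $(1,A]$ with $\rho(x,\infty)=d(x)$, a device in the spirit of Siegmund's duality [18]. Then $V(x)=\int(y-x)^+\rho(dy)$. Put $\bar\rho(dy)=y\rho(dy)$, $J=(mz,z]$, and
$$B_-=\bar\rho(1,z],\qquad B_+=\int_{y>z}(rz/y-1)^+\bar\rho(dy).$$

*Step 1: reduction to $B_-\le B_+$.* We have $(1-\epsilon)(1-m)=p-\epsilon\ge\epsilon r$ and $r>1$, so $\epsilon<1/2$. For $1<x\le r$, the first entry in (4) is at most $sx-\epsilon r\le-s(r-x)$. It decreases beyond $r$. Since $r\le b$, we obtain
$$k_s(x)\le sx\quad(x\le1),\qquad k_s(x)\le-s(r-x)^+\quad(x>1).$$
Therefore
$$G^{\mu_s}(z)=z\int k_s(y/z)\,\rho(dy)\le s(B_--B_+).$$

*Step 2: a lower bound on $B_+$.* Let $\tilde\rho(\cdot)=\int\mathbb P_1(y/Y\in\cdot)\,\rho(dy)$. By (5),
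$$\rho=\tilde\rho\ \text{ on }(1,A),\qquad\rho\{A\}=1+\tilde\rho[A,\infty).\tag{11}$$
Keep only the silent outcome $Y=m$, which has $\mathbb P_1$-probability $1-p$. For every nonincreasing $f\ge0$ this gives
$$\int_{y>z}f\,d\rho\ge\int_{y>z}f\,d\tilde\rho\ge(1-p)\Big[\int_Jf(y/m)\,\rho(dy)+\int_{y>z}f(y/m)\,\rho(dy)\Big].$$
Start with $f(y)=(rz-y)^+$ and iterate on the last integral. Since $y\le z$ on $J$,
$$B_+\ge\sum_{k\ge1}(1-p)^k\int_J(rz-ym^{-k})^+\rho(dy)\ge\sigma\bar\rho(J).\tag{12}$$

*Step 3: an upper bound on $B_-$.* Let $\varphi(y)=(\ln(z/y)-\kappa)\mathbf 1_{\{1<y\le z\}}$. Applying (11) to $y\varphi(y)$ and changing measure gives
$$\int[\varphi(y)-\mathbb E_\infty\varphi(y/Y)]\,\bar\rho(dy)=0.\tag{13}$$
For $1\le x\le r$, the event $\{Y\ge x\}$ is exactly the event of transmission. Cutting off large values of $Y$ can only lower a conditional mean of $\ln Y$. Hence, whenever the conditioning event has positive probability,
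$$\mathbb E_\infty[\ln(Y/x)\mid x\le Y<y]\le\kappa+(\ln(r/x))^+,\qquad x\ge1.\tag{14}$$

Let $y>z$ and $x=y/z$. Only transmitted values contribute, so (14) gives
$$\mathbb E_\infty\varphi(y/Y)=\mathbb E_\infty[\ln(Y/x)-\kappa;\ x\le Y<y]\le\epsilon(\ln(r/x))^+\le\epsilon(rz/y-1)^+.$$

Let $1<y\le z$. By (14) with $x=1$, the transmitted values contribute at most
$$\epsilon(\ln(z/y)+\ln r)=\epsilon(\varphi(y)+\kappa+\ln r).$$
Silence contributes $(1-\epsilon)\varphi(y/m)$. Outside $J$ we have $\varphi(y/m)=\varphi(y)-\delta$, and on $J$ we have $\varphi(y/m)=0\le\varphi(y)+\kappa$. Thus
$$\varphi(y)-\mathbb E_\infty\varphi(y/Y)\ge(1-\epsilon)\delta-\epsilon(\kappa+\ln r)-(1-\epsilon)(\kappa+\delta)\mathbf 1_J(y).$$

Insert both estimates in (13) and use (12):
$$[(1-\epsilon)\delta-\epsilon(\kappa+\ln r)]\,B_-\le\Big[\epsilon+\frac{(1-\epsilon)(\kappa+\delta)}\sigma\Big]B_+.$$
By (10), the left bracket is at least the right bracket, which is positive. Hence $B_-\le B_+$. ∎

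**Corollary 2.** Suppose that $L$ is unbounded and $\sup_{x\ge1}\mathbb E_\infty[\ln(L/x)\mid L\ge x]<\infty$. Then Theorem III.2 applies for all sufficiently small $\epsilon$.

*Proof.* As $\epsilon\to0$, we have $b\ge r\ge b-1\to\infty$ and $\delta\to0$, while $\kappa$ stays bounded. Divide (10) by $(1-\epsilon)\delta$, which is at least $p-\epsilon\ge\epsilon r$. The first term then tends to zero.

Since $1-m\ge\epsilon$, we have $1-p=m(1-\epsilon)\ge m^2$. Each term of $\sigma$ with $k\le1/\delta$ is therefore at least $e^{-2}(r-e)$. So $\delta\sigma\to\infty$, and the second term also tends to zero. ∎

**Remark 1.** The tail condition holds when $\ln L$ has a log-concave density under $\mathbb P_\infty$, because its mean excess is then nonincreasing. Every Gaussian mean shift is covered.

### D. Exact Loss at an Interior Maximum

**Assumption 3** (this subsection only). $\ln L$ has a positive continuous density on $\mathbb R$, and $\mathbb E_1L^c<\infty$ for some $c>0$.

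Then $q$ is $C^1$ on $(0,1)$, and $I$ is $C^2$ on $(0,\epsilon)$ by (2). Let $D(s,\gamma)$ be the least delay under $\mu_s$ subject to an ARL of at least $\gamma$. With $\psi(y)=e^{-y^+}+y^-$ and $W_n$ the walk of $\mu_s$, put
$$C(s)=-\ln I(s)+\frac{\mathbb E_1W_1^2}{2I(s)}-2\sum_{n\ge1}\frac{\mathbb E_1\psi(W_n)}n.$$
For fixed $s$ the following expansion is classical [14]. We need its remainder uniformly in $s$.

**Lemma 4.** Uniformly on compact subsets of $(0,\epsilon)$,
$$I(s)D(s,\gamma)=\ln\gamma+C(s)+O(\gamma^{-c}).$$

*Proof.* Write $I=I(s)$ and $h=\ln A$. Let $\doteq$ mean equality up to a uniform $O(e^{-ch})$. Let $\tau_-$ be the first $n\ge1$ with $W_n\le0$, and $\tau$ the first $n\ge1$ with $W_n\notin(0,h)$. Let $Q$ have the limiting overshoot law under $\mathbb P_1$, and put $\chi=\mathbb EQ$ and $\zeta=\mathbb Ee^{-Q}$. The fluctuation identities in [14, Ch. VIII] give
$$\mathbb E_1\min_{n\ge0}W_n=-\sum_{n\ge1}\frac{\mathbb E_1W_n^-}n=\chi-\frac{\mathbb E_1W_1^2}{2I},$$
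$$\frac{\mathbb P_1(\tau_-=\infty)}{\mathbb E_\infty\tau_-}=I\zeta=\exp\Big(-\sum_{n\ge1}\frac{\mathbb E_1e^{-W_n^+}}n\Big).$$
Both series are dominated by $\sum_n\beta^n/n$.

By (3), the overshoot of $\ln Z_k$ over any positive level exceeds $v$ with probability at most $K_0\sum_{j\ge0}\mathbb P_1(W_1>j+v)\le Ke^{-cv}$. Also $\mathbb P_1(\min_nW_n\le-u)\le e^{-u}$, because $e^{-W_n}$ is a martingale.

Outside an event of exponentially small probability, the first passage of $\ln Z_k$ over $h/2$ therefore lands in $[h/2,3h/4]$, and the process never returns to $0$. Apply (R3) from that passage time. Its hypotheses follow from Assumption 3 and (7). Since $W_k=\ln Z_k$ before $\tau_-$, we obtain
$$\mathbb E_1\ln Z_{T_A}\doteq h+\chi,\qquad e^h\mathbb P_\infty(W_\tau\ge h)=\mathbb E_1[e^{h-W_\tau};W_\tau\ge h]\doteq\zeta\,\mathbb P_1(\tau_-=\infty).$$

After $T_A$, the running minimum of $W$ falls by at most $e^{-h}$ in expectation. Since $\ln Z_k=W_k-\min_{j\le k}W_j$, Wald's identity gives
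$$I\,\mathbb E_1T_A\doteq h+\chi+\mathbb E_1\min_nW_n.$$
Next, $\mathbb P_\infty(W_n>-x)\le e^{x/2}\beta^n$ implies
$$0\le\mathbb E_\infty(\tau_--\tau)\le K\,\mathbb E_\infty[1+W_\tau;W_\tau\ge h]\le K(1+h)e^{-h}.$$
Page's formula $\mathbb E_\infty T_A=\mathbb E_\infty\tau/\mathbb P_\infty(W_\tau\ge h)$ now gives $\ln\mathbb E_\infty T_A\doteq h-\ln(I\zeta^2)$.

The thresholds $h_\pm=\ln(\gamma I\zeta^2)\pm K\gamma^{-c}$ have ARLs on either side of $\gamma$. Each is optimal at its own ARL, and $D(s,\cdot)$ is nondecreasing. Substituting the fluctuation identities proves the lemma. ∎

**Theorem III.3.** Let Assumption 3 hold. Suppose that $s^*\in(0,\epsilon)$ is the only maximizer of $I$ and that $I''(s^*)<0$. With $W_n$ the walk of $\mu_{s^*}$, define
$$w(t)=\frac{t^2}{2I^*}-2\sum_{n\ge0}\mathbb E_1(W_n+t)^-,\qquad\Gamma=\int_{a_{s^*}}^{b_{s^*}}[w(\ln m_{s^*})-w(\ln x)]\,dx.$$
Then
$$\lim_{\gamma\to\infty}\Delta(\gamma)\ln\gamma=\frac{\Gamma^2}{2|I''(s^*)|}.$$

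*Proof.* We first show that $C'(s^*)=\Gamma$. The derivative of $x\psi(y+\ln x)$ in $x$ is $(y+\ln x)^-$. Give each step of $W_n$ its own parameter and apply (2) to one step at a time. The partial derivatives are continuous, so
$$\frac1n\frac d{ds}\mathbb E_1\psi(W_n)=\int_{a_s}^{b_s}\mathbb E_1[(W_{n-1}+\ln m_s)^--(W_{n-1}+\ln x)^-]\,dx.$$
Since $y^-\le e^{-y/2}$, this is $O(\beta^n)$ near $s^*$. The series in $C$ can thus be differentiated term by term. Also, by (2),
$$\frac d{ds}\mathbb E_1W_1^2=\int_{a_s}^{b_s}(\ln^2m_s-\ln^2x)\,dx+2I'(s).$$
As $I'(s^*)=0$, we get $C'(s^*)=\Gamma$.

The hypotheses imply $I(s)\le I^*-c(s-s^*)^2$ on $[0,\epsilon]$. By (8), only rules with $s=s^*+v/\ln\gamma$ and $|v|\le K$ can improve on $\mu_{s^*}$. Uniformly for bounded $v$, Lemma 4 gives
$$[D(s^*,\gamma)-D(s,\gamma)]\ln\gamma\to-\frac{\Gamma v}{I^*}-\frac{|I''(s^*)|v^2}{2I^{*2}}.$$
Maximizing over $v$ completes the proof. ∎

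## IV. Numerical Examples

We take the model of [1], a change from $\mathcal N(0,1)$ to $\mathcal N(1,1)$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $t=\Phi^{-1}(1-\epsilon)$. The rule $\mu_0$ sends $X_k$ when $X_k>t$. We have $b=e^{t-1/2}$ and $1-p=\Phi(t-1)$. All numbers below are evaluations of closed formulas.

*Example 1 (strict optimality at large ARL).* Condition (9) reads
$$1-\epsilon(1+e/2)>e^{3/2-t}\Phi(t-1).$$
At $\epsilon=0.1$ the two sides are $0.764$ and $0.760$. As $\epsilon$ decreases, the left side increases. The right side decreases because $\phi<\Phi$ on $[0,\infty)$. So for every $\epsilon\le0.1$, the K-L rule is $\mu_0$ and it solves Problem 1 exactly for all large $\gamma$.

*Example 2 (strict optimality against feedback).* For the budgets below, $r=b$ and $\kappa=\phi(t)/\epsilon-t$.

| $\epsilon$ | $r$ | $p$ | $\delta$ | $\kappa$ | $\sigma$ | left side of (10) | right side of (10) |
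|---|---|---|---|---|---|---|---|
| 0.03 | 3.978 | 0.1892 | 0.1793 | 0.387 | 6.91 | 0.163 | 0.174 |
| 0.01 | 6.211 | 0.0924 | 0.0869 | 0.339 | 34.2 | 0.044 | 0.086 |
| 0.001 | 13.33 | 0.0183 | 0.0175 | 0.277 | 531 | 0.004 | 0.017 |

Theorem III.2 applies in each row. At $\epsilon=0.01$, for instance, one fixed sensor threshold solves Problem 2 for every $\gamma\ge100$.

*Example 3 (failure of strict optimality).* We prove that $\Delta(\gamma)\ln\gamma$ has a positive limit for every $\epsilon$ close enough to $1$. Put $l=1-\epsilon$, $u=s+l/2$ and $\Lambda(u)=\tfrac12-I(s)$. Define
$$\Theta(u)=\frac{q'(u)^2}{q(u)}=2\pi e^{x^2+x-1/2},\qquad x=\Phi^{-1}(u).$$
Taylor expansion gives $\Lambda/l^3\to\Theta/24$ in $C^2$ on compact subsets of $(0,1)$ as $l\to0$. The inequality $y\ln(y/v)-y+v\ge(\sqrt y-\sqrt v)^2$ gives, for every $s$,
$$\Lambda(u)\ge\int_s^{s+l}(\sqrt q-\sqrt{m_s})^2\ge\frac{l^3}{48}\inf_{(s,s+l)}\Theta.$$
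The function $\Theta$ tends to infinity at both endpoints and has a unique, nondegenerate minimum at $x=-1/2$. Hence Theorem III.3 applies for small $l$. As $l\to0$, the interval $[\ln a_{s^*},\ln b_{s^*}]$ shrinks to $\{-1\}$ and $I^*\to1/2$.

The absolutely continuous part of $W_1$ is the $\mathcal N(1/2,1)$ density with this interval removed. Its $n$-fold convolution converges to the $\mathcal N(n/2,n)$ density uniformly near $1$. For $n=1,\dots,4$, these limit densities at $1$ exceed $0.352$, $0.282$, $0.220$ and $0.176$, whose sum is $1.03$.

For small $l$, the measure $\sum_n\mathbb P_1(-W_n\in\cdot)$ therefore dominates $1.02$ times Lebesgue measure near $-1$. There $w''\le1/I^*-2.04<0$ in the sense of distributions, so $w$ is strictly concave. By (2) and $I'(s^*)=0$, $\ln m_{s^*}$ is the average of $\ln x$ over $[a_{s^*},b_{s^*}]$. Jensen's inequality gives $\Gamma>0$.

## V. Conclusion and Future Work

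The strict optimality question of [1] has a positive answer for small budgets and a negative answer in general. Under (9), the K-L rule with CuSum is exactly optimal at all large ARL. Under (10), it is exactly optimal at every ARL from $1/\epsilon$ on, and feedback cannot improve it within the per-slot budget. At a nondegenerate interior maximum, the loss is $O(1/\ln\gamma)$, and this order is attained.

Conditions (9) and (10) are sufficient, and we have not determined the exact range of budgets for either conclusion. Likelihood ratios with atoms, ties between maximizers of $I$, and Pollak's criterion are not treated here.
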